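\documentclass[reqno,12pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\PK}{\Pi_K^{\nabla}}

\begin{document}

\title[Preconditioners on meshes regular on average]
{Auxiliary space preconditioners for virtual element methods on meshes that are regular only on average}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, auxiliary space preconditioner, degenerate cells, random Voronoi mesh, jump coefficients}

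\begin{abstract}
We construct a multilevel auxiliary space preconditioner for the standard virtual element discretization of scalar diffusion problems on arbitrary meshes of convex polygons (any fixed order) or convex polyhedra (lowest order). The condition number is at most $9$ for every positive cellwise constant coefficient. For each fixed $s\in(1,2]$, the deterministic setup and each application take $O(\sum_K n_K^4\gamma_K^s)$ exact arithmetic operations, where $n_K$ is the number of nodes and $\gamma_K$ the aspect ratio of the cell $K$. The cost therefore depends on an average of the cell quality and not on the worst cell. Its expectation is linear in the mesh size on Poisson--Voronoi and Poisson--Delaunay meshes in two and three dimensions. In contrast, for the lowest order method on planar Poisson--Voronoi meshes with $N$ cells, two-level preconditioners built from Gauss--Seidel smoothing and linear finite elements on the same vertices have condition number at least $N^{1/5-o(1)}$ with probability tending to one, even for a constant coefficient. The same is true of every graph Laplacian on these vertices.
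\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the cost of solving the linear systems produced by the virtual element method (VEM) for the diffusion problem
\begin{equation}\label{eqn:model}
 -\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The domain $\Omega\subset\R^d$, $d=2,3$, is bounded, connected and polytopal. The coefficient $\kappa$ may take any positive value on each cell of the mesh.

The VEM \cite{basic} is attractive because it accepts meshes on which nobody has controlled the shape of the cells. The theory of its solvers, however, asks for such control. The estimates for substructuring methods \cite{BPP} and for auxiliary space methods \cite{Zhu,BN} assume that every cell is regular, and good performance on irregular meshes has been reported experimentally \cite{PBPL,PP,Zhu,BN}. The situation is similar for finite elements. The auxiliary space multigrid method of \cite{GWX} needs shape regularity. Graph Laplacians with arbitrary weights have very fast solvers \cite{ST,KM,JS}, but the reduction of a stiffness matrix to a graph Laplacian in \cite{BHV} loses a factor determined by the worst element. In \cite{ACST} the bad elements are kept unchanged in a preconditioner which is then factored, and this does not give a linear bound on the work.

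Our starting point is the work of Zhu \cite{Zhu}. There the cells are triangulated, and the $\P_1$ finite element space on this triangulation serves as an auxiliary space in the sense of Xu \cite{Xu}. The resulting two-level preconditioners are uniform in the mesh size and in $\kappa$ when the triangulation is shape regular and quasi-uniform. They also performed well on Voronoi meshes that violate this assumption, and \cite{Zhu} leaves open how far it can be relaxed.

We prove that regularity of every cell can be replaced by regularity on average, provided that the preconditioner is changed. Let the cells be convex, and let the order of the method be any fixed $k\ge1$ if $d=2$ and $k=1$ if $d=3$. Write $n_K$ for the number of nodes of a cell and $\gamma_K$ for the ratio of its diameter to its inradius. For each $s\in(1,2]$ we construct a preconditioner with condition number at most $9$, whose setup and application cost a constant times
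\begin{equation}\label{eqn:Ws}
 W_s:=\sum_{K}n_K^4\,\gamma_K^{s}
\end{equation}
exact arithmetic operations (Theorem~\ref{thm:main}). Nothing is assumed about the lengths of edges, the shapes of faces, the relative sizes of cells or the coefficient, and no mesh hierarchy is needed. The expected cost is linear on Poisson--Voronoi meshes and on Poisson--Delaunay meshes, slivers included (Theorem~\ref{thm:random}).

We also show that a change of preconditioner is necessary (Theorem~\ref{thm:lower}). Take $k=1$, $\kappa=1$ and a planar Poisson--Voronoi mesh with $N$ cells. With probability tending to one, the three preconditioners of \cite{Zhu}, with Gauss--Seidel smoothing, have condition number at least $N^{1/5-o(1)}$, and so does every graph Laplacian on the vertices. With independent random jumps of size at least $N$, the lower bound for the additive and fictitious space preconditioners rises to $N^{1-o(1)}$.

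The main idea is to build the levels from the quality of the cells. On each level the cells below a quality threshold keep their exact matrices, and the others are replaced by graphs and mostly eliminated. The threshold is relaxed from one level to the next. The graph part is scaled up at the same rate, so that the losses telescope, and a cell with aspect ratio $\gamma$ is visited only slightly more than $\gamma$ times. Several ingredients are borrowed. Recursive Chebyshev acceleration goes back to \cite{AV}, and its combination with sparsification and elimination to \cite{ST}. Scaling up a part of the graph is a device of \cite{KMP}, and sparsifying inside small subdomains is how \cite{KM} obtains linear work for planar graphs. Costs given by sums of square roots of individual condition numbers are familiar in optimization \cite{AQRY,Lan}.

Section~\ref{sec:vem} describes the discretization and compares each element matrix with a graph. Section~\ref{sec:aux} contains the construction and the main theorem. Random meshes are treated in Section~\ref{sec:random}, and Section~\ref{sec:con} lists what remains open. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of the mesh and of $\kappa$, and $x\simeq y$ if also $y\lesssim x$. The constant may depend on $k$ and on fixed parameters such as $s$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\cK(BA)$ is the ratio of the extreme eigenvalues of $BA$. Operations on real numbers are exact and have unit cost.

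\section{Virtual Element Methods}\label{sec:vem}
Let $\cT_h$ be a partition of $\Omega$ into $N$ closed convex polytopes. Each facet is convex, and either lies on $\partial\Omega$ or is shared by two cells. Adjacent facets may be coplanar, so hanging nodes are allowed. The mesh is given by its vertices and incidences. A cell $K$ has diameter $h_K$, inradius $\rho_K$, aspect ratio $\gamma_K=h_K/\rho_K$ and coefficient $\kappa_K$.

For $d=2$ we use the space of \cite{basic}. Its functions are continuous, are polynomials of degree at most $k$ on each edge, and satisfy $\Delta v\in\P_{k-2}(K)$ in each cell. The \emph{nodes} are the vertices and the $k-1$ interior Gauss--Lobatto points of each edge. The degrees of freedom are the nodal values and the moments
\[
 |K|^{-1}\int_K v\,\big((x-x_K)/h_K\big)^\alpha\,dx,\qquad|\alpha|\le k-2,
\]
where $x_K$ is the centroid. The projection $\PK v\in\P_k(K)$ minimizes $|v-p|_{1,K}$ over $p\in\P_k(K)$. It has the same vertex average as $v$ if $k=1$, and the same integral if $k\ge2$. For $d=3$ and $k=1$ we use the space of \cite{AABMR}. The degrees of freedom are the vertex values, $\PK$ is defined in the same way, and $\int_Fv=\int_F\Pi_F^\nabla v$ on each face $F$. In both cases the local form has the standard stabilization:
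\begin{equation}\label{eqn:ah}
 a_h^K(v,v)=\kappa_K\Big(|\PK v|_{1,K}^2+h_K^{d-2}\sum_i{\rm dof}_i(v-\PK v)^2\Big).
\end{equation}
On a simplex with $k=1$ this is the $\P_1$ finite element form.

We eliminate the interior moments cell by cell. This leaves a matrix $A_K$ on the $n_K$ nodes of $K$, and $(A_Kv,v)$ is the minimum of \eqref{eqn:ah} over the moments. The system to be solved has the positive definite matrix
\[
 A=\sum_{K\in\cT_h}A_K ,
\]
acting on nodal vectors that vanish on $\partial\Omega$. We do not assume that $a_h^K$ is uniformly equivalent to the exact energy. We use instead the following estimate, in which $\osc_Kv$ is the largest difference between two nodal values on $K$.

\begin{lemma}\label{lem:element}
For every cell and every nodal vector $v$,
\begin{equation}\label{eqn:element}
 \frac{\kappa_K|K|}{h_K^2}(\osc_Kv)^2\lesssim(A_Kv,v)\lesssim n_K\gamma_K^2\,\frac{\kappa_K|K|}{h_K^2}(\osc_Kv)^2 .
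\end{equation}
If $k=1$, then also $|v-\PK v|\lesssim\osc_Kv$ at each vertex of $K$.
\end{lemma}

\begin{proof}
By John's theorem we may choose coordinates in which $K$ contains the ellipsoid with semiaxes $\sigma_1\ge\dots\ge\sigma_d$ centered at the origin, and lies in its dilation by $d$. Then $\sigma_1\simeq h_K$, $\sigma_d\simeq\rho_K$ and $|K|\simeq\prod_i\sigma_i$. The components $\mathbf n_i$ of the unit normal satisfy $\int_{\partial K}|\mathbf n_i|\lesssim|K|/\sigma_i$, because this integral is twice the measure of a projection of $K$. Let $\|\cdot\|_\infty$ be the maximum over the dilated ellipsoid. By scaling,
\begin{equation}\label{eqn:poly}
 \|q\|_\infty\lesssim|K|^{-1/2}\|q\|_{0,K},\qquad\|\partial_iq\|_\infty\lesssim\sigma_i^{-1}\|q\|_\infty\qquad\forall q\in\P_k .
\end{equation}
For any choice of the moments, \eqref{eqn:poly} gives
\[
 \osc_Kv\lesssim\max_{x\text{ node}}|(v-\PK v)(x)|+h_K|K|^{-1/2}|\PK v|_{1,K}.
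\]
Since $|K|\lesssim h_K^d$, the lower bound in \eqref{eqn:element} follows.

For the upper bound, subtract a constant and rescale so that the nodal values lie in $[0,1]$, and set the moments to zero. We claim that
\begin{equation}\label{eqn:claim}
 \|\partial_i\PK v\|_{0,K}\lesssim|K|^{1/2}/\sigma_i,\qquad i=1,\dots,d .
\end{equation}
By \eqref{eqn:poly} and the normalization of $\PK$, this implies $\|\PK v\|_\infty\lesssim1$.

Let $d=2$, and let $g=(g_1,g_2)$ be the $L^2(K)$ projection of $\nabla v$ onto $\P_{k-1}^2$. The moments vanish, so $\int_Kg_iq=\int_{\partial K}vq\,\mathbf n_i$ for $q\in\P_{k-1}$. As $|v|\lesssim1$ on $\partial K$, the choice $q=g_i$ gives $\|g_i\|_{0,K}\lesssim|K|^{1/2}/\sigma_i$. The polynomial $p_0=\int_0^{x_2}g_2(x_1,t)\,dt$ satisfies $\partial_2p_0=g_2$ and $\|p_0\|_\infty\lesssim1$. Since $\PK v$ minimizes $\|\nabla p-g\|_{0,K}$ over $\P_k$,
\[
 \|\nabla\PK v-g\|_{0,K}\le\|\partial_1p_0-g_1\|_{0,K}\lesssim|K|^{1/2}/\sigma_1 ,
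\]
which proves \eqref{eqn:claim}. For $d=3$ we have $\partial_i\PK v=|K|^{-1}\sum_F\int_F\mathbf n_i\,\Pi_F^\nabla v$. The planar case gives $|\Pi_F^\nabla v|\lesssim1$ on $F$, and \eqref{eqn:claim} follows again.

Hence all degrees of freedom of $v-\PK v$ are $O(1)$, which proves the last assertion, and $a_h^K(v,v)\lesssim\kappa_K(|K|\rho_K^{-2}+n_Kh_K^{d-2})$. Finally, $h_K^d\lesssim\gamma_K^{d-1}|K|\le\gamma_K^2|K|$.
\end{proof}

We identify a \emph{graph} with positive edge weights $w_e$ with its Laplacian,
\[
 (Gv,v)=\sum_{e=xy}w_e(v_x-v_y)^2 .
\]
Parallel edges are allowed. All nodes on $\partial\Omega$ are merged into one \emph{ground} vertex, at which the unknowns vanish, and loops are discarded.

Let $L_K$ be the star that joins one node of $K$ to all the others, with weights $c\,\kappa_K|K|/(n_Kh_K^2)$ for a small constant $c$. Lemma~\ref{lem:element} gives
\begin{equation}\label{eqn:mu}
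 L_K\preceq A_K\preceq\mu_KL_K,\qquad\text{with }\ \mu_K\simeq n_K^2\gamma_K^2 .
\end{equation}
Since $\rho_K\simeq|K|/|\partial K|$ for convex cells, $L_K$ and a valid $\mu_K$ can be computed in $O(n_K^2)$ operations.

\section{Multilevel Auxiliary Space Preconditioner}\label{sec:aux}
The construction uses the discretization only through the following property.
\begin{enumerate}
\item[({\bf H})] The positive definite matrix $A$ is a sum of matrices $A_K$ on the nodes of the convex cells $K$, and the vertices of $K$ are among these $n_K$ nodes. For each $K$ we are given a graph $L_K$ on these nodes, with at most $n_K$ edges, and a number $\mu_K\ge1$ such that $L_K\preceq A_K\preceq\mu_KL_K$.
\end{enumerate}
Throughout this section we fix $p\in(1/2,1]$ and put
\[
 W:=\sum_Kn_K^2\,(\mu_K^p+\gamma_K).
\]
Two preparations are needed: a numbering of the cells with small interfaces, and a way to simplify a graph with arbitrary weights.

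\subsection{Numbering the cells}
Given a numbering $K_1,\dots,K_N$ and a power of two $r$, the \emph{$r$-blocks} are the sets $\{K_i:(l-1)r<i\le lr\}$, $l\ge1$. For a block $P$, let $\partial P$ be the set of nodes that belong both to a cell of $P$ and to a cell of another block.

\begin{lemma}\label{lem:number}
Let $b=1/(16d+16)$. In $O(N+\sum_Kn_K)$ operations one can number the cells so that, for every power of two $r$,
\[
 \sum_{r\text{-blocks }P}|\partial P|\lesssim Wr^{-b}.
\]
\end{lemma}

The proof adapts the geometric separators of \cite{MTTV,SW} to cells that are fat only on average. To avoid a factor $\log N$ it splits groups of cells, in the spirit of \cite{HKRS}.

\begin{proof}
\emph{A walk through the mesh.} We may assume $N\ge2$. Walk around a spanning tree of the facet adjacency graph, continuing cyclically until the number $M$ of steps is a power of two with $2(N-1)\le M<4(N-1)$. We call $1,\dots,M$ \emph{positions}. To a position we attach the cell entered at that step and the vertex average of the facet crossed. Each cell occurs at least once and at most $O(n_K)$ times, and each point occurs at most four times.

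A \emph{segment} is a dyadic interval of positions. Its \emph{body} is the union of its cells, which is connected. Its \emph{marker} is the point attached to its first position. Let $a=1/(4d+4)$, and let $z(n)$ be the largest power of two not exceeding $n^a$. A \emph{piece} is a set of $n$ positions stored as a list of segments of length $z(n)$. Starting from the set of all positions, we split every piece whose size exceeds a large constant $n_0$.

\emph{Splitting a piece.} Let $z=z(n)$, $m=n/z$, $c=5^{-d}/2$ and $m'=\lceil cm\rceil\ge5$. Write $Q(y,\varrho)=\{x:|x-y|_\infty\le\varrho\}$. Let $\varrho_*>0$ be the least $\varrho$ for which such a cube contains $m'$ of the $m$ markers.

As in \cite{HM}, consider the $O(1)$ points whose coordinates are order statistics of the marker coordinates with ranks divisible by $m'$. An optimal cube contains one of these points. By trying each of them as a center, we find a cube $Q(y,\varrho)$ with at least $m'$ markers and $\varrho\le2\varrho_*$. The cube $Q(y,2\varrho)$ is covered by $5^d$ cubes of half-side less than $\varrho_*$, so it contains at most $m/2$ markers.

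Divide $Q(y,2\varrho)\setminus Q(y,\varrho)$ into $z$ concentric shells of thickness $\varrho/z$. Choose one with at most $m/z$ markers, and let $\Sigma$ be its middle surface. Split the segments into those with marker inside or on $\Sigma$ and those with marker outside. Each new piece has at least $cn$ positions. The cost is $O(m\log m)=O(n^{1-a/2})$.

The pieces containing a given position have geometrically decreasing sizes. Therefore, for $\theta>0$ and $u\ge n_0$,
\begin{equation}\label{eqn:pieces}
 \sum_{\text{pieces of size }n>u}n^{1-\theta}\lesssim Mu^{-\theta}.
\end{equation}
In particular, all splittings together cost $O(N)$. We order the positions along the leaves of the recursion, choose one position for each cell, and number the cells in that order.

\emph{Counting cut segments.} Call a segment of the piece above \emph{cut} if its body meets $\Sigma$. Uncut segments on different sides have disjoint bodies. The segments with marker in the chosen shell contain at most $n/z$ positions. On the body of any other cut segment, $|x-y|_\infty$ takes all values in a subinterval of $[\varrho,2\varrho]$ of length $\varrho/(2z)$. So one of its $z$ cells, say $K$, meets $Q(y,2\varrho)$ and has $h_K\ge\varrho/(2z^2)$.

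Suppose that $n_K\gamma_K\le z^2$. Shrinking $K$ towards a point of $K\cap Q(y,2\varrho)$ shows that $K\cap Q(y,3\varrho)$ contains a ball of radius $\varrho/(2z^4)$. There are thus $O(z^{4d})$ such cells, and each occurs in $O(z^2)$ segments. These segments contain $O(z^{4d+3})=O(n/z)$ positions.

The remaining cut segments contain a cell with $n_K\gamma_K>z^2$. In the whole walk, the number of positions in segments of length $z$ that contain such a cell is at most a constant times
\[
 z\sum_{n_K\gamma_K>z^2}n_K\le z^{-1}\sum_Kn_K^2\gamma_K\le W/z .
\]
We sum the last bound over the powers of two $z>u^a/2$, and the previous two bounds by \eqref{eqn:pieces}. It follows that $O(Wu^{-a})$ positions lie in a cut segment of some piece of size greater than $u$.

\emph{Interfaces of blocks.} Let $u=r^{1/2}$. We may assume $u\ge n_0$, since otherwise the claim is trivial. The maximal pieces of size at most $u$ are intervals in our order, and at most $N/r$ of them contain chosen positions of cells from two blocks. Let $X$ be the set of cells whose chosen position lies in one of these pieces, or in a cut segment of a piece of size greater than $u$. Then $|X|\lesssim Wr^{-a/2}$, and cells outside $X$ that lie in different blocks are disjoint. Thus a node shared by two blocks belongs to a cell of $X$, and its cells outside $X$ all lie in one block. Hence
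\[
 \sum_P|\partial P|\le2\sum_{K\in X}n_K\le2|X|^{1/2}W^{1/2}\lesssim Wr^{-a/4}.\qedhere
\]
\end{proof}

\subsection{Simplifying a graph}
We use two known deterministic algorithms.
\begin{enumerate}
\item[({\bf F1})] \cite{EEST} In a connected graph with $m$ edges one can find, in $m\log^{O(1)}(2m)$ operations, a spanning tree with $\sum_e{\rm st}(e)\le m\log^{O(1)}(2m)$. Here the stretch ${\rm st}(e)$ is $w_e$ times the resistance $\sum_f1/w_f$ of the tree path joining the ends of $e$.
\item[({\bf F2})] \cite[Corollary 6.4]{CGLNPS} Fix $\delta>0$. Given a graph $G$ with $n$ vertices, $m$ edges and integer weights at most $U$, one can find in $O(m^{1+\delta}\log(2U))$ operations a graph $G'$ on the same vertices, with $O(n\log n\log(2U))$ edges, such that $\lambda^{-1}G\preceq G'\preceq\lambda G$. Here $\lambda=\log^{O(1)}(2m)$, and the constants depend on $\delta$.
\end{enumerate}
The next lemma is a deterministic form of the ultrasparsifiers of Spielman and Teng \cite{ST}, and its proof follows their plan. We include it because no dependence on the weights can be allowed.

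\begin{lemma}\label{lem:ultra}
Fix $\delta\in(0,1)$. Given a graph $G$ with $m$ edges and a number $R\ge1$, one can compute in $O(m^{1+\delta})$ operations a graph $H$ on the same vertices such that $G\preceq H\preceq RG$. The graph $H$ has at most $m$ edges, and it consists of a forest and $O(m^{1+\delta}/R)$ further edges.
\end{lemma}

\begin{proof}
We may assume that $G$ is connected. The letter $\lambda$ denotes quantities of the form $C\log^C(2m)$. Let $T$ be the tree from ({\bf F1}), and let $t\ge1$ be a parameter. The edges of stretch greater than $t$ form a graph $G^0$ with at most $\lambda m/t$ edges.

Decompose $T$ by removing a centroid $c$ and recursing on the components. Let $T_c$ be the subtree of which $c$ is the centroid. Each tree edge lies in $O(\log2m)$ of the $T_c$. We sort the edges outside $G^0$ into classes $E$ according to three parameters:
\begin{itemize}
\item the first centroid $c$ removed from the tree path of $e$;
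\item the least power of two $\sigma\ge\max\{1,{\rm st}(e)\}$;
\item a number $w$ with $w\le w_e<2w$, taken from a set whose members differ by factors of at least two (choose it greedily after sorting the weights).
\end{itemize}
Then $\sigma\le2t$, there are $O(\log2m)$ values of $\sigma$, and $\sum_E\sigma|E|\le\lambda m$.

Fix a class. The ends of its edges lie in $T_c$, within resistance $\sigma/w$ of $c$. List these $2|E|$ ends, with repetitions, in depth-first order of $T$. Cut the list into consecutive groups of $g=\lceil t/\sigma\rceil$, the last possibly shorter. For an entry $x$, let $\bar x$ be the first entry of its group. The tree path from $x$ to $\bar x$ has resistance at most $2\sigma/w$. A subtree occupies an interval of the list, so each tree edge lies on at most $2g$ of these paths.

Write $d_fv$ for the difference of $v$ across a tree edge $f$. We apply the Cauchy--Schwarz inequality along each path with the weights $1/w_f+\sigma/(wm)$, whose sum is at most $3\sigma/w$. Since $g\sigma\le3t$, this gives
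\[
 Z_E(v):=w\sum_x(v_x-v_{\bar x})^2\le18\,t\sum_{f\in T_c,\ w\le2\sigma w_f}\min\{w_f,\,wm/\sigma\}\,(d_fv)^2 .
\]
For fixed $f$ and $\sigma$, the sum of these minima over $w\le2\sigma w_f$ is $O(w_f\log2m)$. Summing also over $c$ and $\sigma$, we obtain $Z:=\sum_EZ_E\preceq\lambda tT$.

Let $\widetilde G_E$ have an edge $\bar x\bar y$ of weight $w$ for each $xy\in E$, and let $\widetilde G=\sum_E\widetilde G_E$. By the triangle inequality,
\[
 G-G^0\preceq6(\widetilde G+Z),\qquad\widetilde G\preceq3(G+Z).
\]
If a class has only one group, then $\widetilde G_E=0$. Otherwise $\widetilde G_E$ has at most $4\sigma|E|/t$ vertices, and it is $w$ times a graph with integer weights at most $m$. Apply ({\bf F2}), with $\delta/2$, to each class, and let $G'$ be the sum of the results. It has at most $\lambda m/t$ edges.

As $T\preceq G$, the graph $H_0=tT+G^0+G'$ satisfies $G\preceq\lambda_1H_0$ and $H_0\preceq\lambda_1tG$, with $\lambda_1=C\log^C(2m)$ independent of $t$. We take $t=R/\lambda_1^2$ and $H=\lambda_1H_0$. If this $t$ is less than one, or if $H$ has more than $m$ edges, then $G$ itself is a tree with $O(m^{1+\delta}/R)$ further edges, and we take $H=G$.
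\end{proof}

\subsection{The hierarchy of auxiliary spaces}
Choose $\eta>0$ with $(1+\eta)^2<2p$, and set
\[
 q=\frac p{1+\eta},\qquad\delta=\frac{\eta(1-q)}{q+1/b},\qquad t_j=2^{(1+\eta)^j},\qquad R_j=\frac{t_{j+1}}{t_j}=t_j^\eta .
\]
Then $\eta<1/2$ and $(1+\eta)/2<q<1$. Let $r_j$ be the least power of two with $r_j\ge t_j^{1/b}$. The \emph{active} cells on level $j$ are
\[
 \cA_0=\cT_h,\qquad\cA_j=\{K:\mu_K>t_j\}\quad(j\ge1).
\]
The auxiliary problem on level $j$ is posed on a subset of the nodes. Its matrix is positive definite and has the form
\begin{equation}\label{eqn:Mj}
 M_j=G_j+\sum_{K\in\cA_j}(A_K+t_jL_K),
\end{equation}
where $G_j$ is a graph whose edges are labelled by cells. We start with $G_0=0$, so that
\begin{equation}\label{eqn:M0}
 A\preceq M_0\preceq3A .
\end{equation}
Number the cells by Lemma~\ref{lem:number}. Level $j+1$ is obtained from level $j$ in three steps.

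\emph{Step 1: scaling and simplification.} For each $r_j$-block $P$, let $G_P$ consist of the $m_P$ edges of $G_j$ with label in $P$. If $m_P>0$, apply Lemma~\ref{lem:ultra} to $G_P$ with $R=R_j$, and call the result $H_P$. Put
\begin{equation}\label{eqn:Mhat}
 \widehat M_j=\sum_PH_P+\sum_{K\in\cA_j}(A_K+t_{j+1}L_K),\qquad\text{so that}\quad M_j\preceq\widehat M_j\preceq R_jM_j .
\end{equation}

\emph{Step 2: elimination.} Mark a vertex of $H_P$ if it is the ground, a node of an active cell, a vertex of $H_{P'}$ for another block $P'$, or an end of an edge of $H_P$ outside the forest. An unmarked vertex enters $\widehat M_j$ only through the forest of $H_P$. Eliminate unmarked vertices of degree one or two for as long as there are any. Each elimination removes a leaf or replaces two edges in series by one. Degree zero cannot occur, because $\widehat M_j$ is positive definite.

Let $H_P'$ be what remains of $H_P$, with its edges labelled by the first cell of $P$. The Schur complement $S_j$ is given by \eqref{eqn:Mhat} with $H_P'$ in place of $H_P$, and
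\begin{equation}\label{eqn:block}
 \widehat M_j^{-1}=\cR_j+\Pi_jS_j^{-1}\Pi_j^t .
\end{equation}
Here $\cR_j$ is the exact solver on the eliminated nodes, and $\Pi_j$ is the extension of least $\widehat M_j$-energy.

\emph{Step 3: releasing cells.} Put
\[
 G_{j+1}=\sum_PH_P'+t_{j+1}\sum_{K\in\cA_j\setminus\cA_{j+1}}L_K ,
\]
where the edges of $L_K$ are labelled by $K$. The matrix $M_{j+1}$ defined by \eqref{eqn:Mj} differs from $S_j$ by the omission of $A_K$ for $K\in\cA_j\setminus\cA_{j+1}$. These cells satisfy $A_K\preceq t_{j+1}L_K$, so
\begin{equation}\label{eqn:release}
 M_{j+1}\preceq S_j\preceq2M_{j+1}.
\end{equation}

The \emph{size} $N_j$ of level $j$ is the number of edges of $G_j$ plus $\sum_{K\in\cA_j}n_K^2$. Each of $M_j$, $\cR_j$, $\Pi_j$ and $\Pi_j^t$ can be applied in $O(N_j)$ operations. We stop at the first level $J$ with $N_J=0$, where no unknowns remain.

\begin{lemma}\label{lem:size}
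We have $N_j\lesssim Wt_j^{-q}$. In particular $J$ is finite. All levels together are built in $O(W)$ operations.
\end{lemma}

\begin{proof}
Two properties hold on each level $j$, for each $r_j$-block $P$:
\begin{enumerate}[(i)]
\item every vertex of $G_P$ other than the ground is a node of a cell of $P$;
\item $m_P\le\sum_{K\in P\setminus\cA_j}n_K$.
\end{enumerate}
Indeed, Steps 1 and 2 add no vertices to a block and do not increase its number of edges. Step 3 adds only the graphs of released cells, and each $r_{j+1}$-block is a union of $r_j$-blocks. By (ii), $\sum_Pm_P^2\le r_jW$. H\"older's inequality then gives
\begin{equation}\label{eqn:holder}
 \sum_Pm_P^{1+\delta}\le\Big(\sum_Pm_P\Big)^{1-\delta}\Big(\sum_Pm_P^2\Big)^{\delta}\le N_j^{1-\delta}(r_jW)^\delta .
\end{equation}

By (i), the number of marked vertices of $H_P$ other than the ground is at most a constant times
\[
 |\partial P|+\sum_{K\in P\cap\cA_j}n_K+m_P^{1+\delta}/R_j .
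\]
In the forest left by Step 2, all vertices of degree at most two are marked. So it has at most twice as many edges as marked vertices, and it has no edge if only the ground is marked. The displayed quantity therefore also bounds the number of edges of $H_P'$, up to a constant.

Moreover $\sum_{K\in\cA_j}n_K^2\lesssim Wt_j^{-p}$ by the definition of $W$, and $\sum_P|\partial P|\lesssim W/t_j$ by Lemma~\ref{lem:number}. Hence
\begin{equation}\label{eqn:rec}
 N_{j+1}\lesssim t_j^{-\eta}\sum_Pm_P^{1+\delta}+Wt_j^{-p}.
\end{equation}
Suppose that $N_j\le C_*Wt_j^{-q}$. Since $r_j\le2t_j^{1/b}$, \eqref{eqn:holder} and the choice of $\delta$ give
\begin{equation}\label{eqn:setup}
 \sum_Pm_P^{1+\delta}\le2C_*^{1-\delta}\,Wt_j^{-q+\eta(1-q)}=2C_*^{1-\delta}\,Wt_j^{\eta-p}.
\end{equation}
As $t_j^{-p}=t_{j+1}^{-q}$, \eqref{eqn:rec} yields $N_{j+1}\le C(C_*^{1-\delta}+1)Wt_{j+1}^{-q}$, with $C$ independent of $C_*$. For a sufficiently large constant $C_*$ the induction closes, and it starts because $N_0\le W$.

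Keep the edges and the active cells in lists sorted by label. Then level $j+1$ is built in $O(N_j+\sum_Pm_P^{1+\delta})$ operations. By \eqref{eqn:setup} and $\eta<p$, the sum over $j$ is $O(W)$.
\end{proof}

We now define the preconditioner recursively. Let $B_J$ be the empty matrix. Given $B_{j+1}$, form the auxiliary space preconditioner
\begin{equation}\label{eqn:Bhat}
 \widehat B_j=\cR_j+\Pi_jB_{j+1}\Pi_j^t
\end{equation}
and accelerate it:
\begin{equation}\label{eqn:Bj}
 B_j=\big(I-\phi_j(\widehat B_jM_j)\big)M_j^{-1}.
\end{equation}
Here $\phi_j$ is the Chebyshev polynomial of the interval $[1/(2R_j),3]$, normalized by $\phi_j(0)=1$. Its degree $\nu_j\lesssim R_j^{1/2}$ is chosen so that $|\phi_j|\le1/2$ on this interval. The matrix $B_j$ is symmetric, and applying it amounts to $\nu_j$ steps of the Chebyshev iteration for $M_j$ with preconditioner $\widehat B_j$.

\begin{theorem}\label{thm:abstract}
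Assume {\rm({\bf H})}, and fix $p\in(1/2,1]$. Then $B=B_0$ is symmetric positive definite and $\cK(BA)\le9$. Its construction and each of its applications take $O(W)$ operations.
\end{theorem}

\begin{proof}
We show by downward induction that
\begin{equation}\label{eqn:ind}
 \tfrac12M_j^{-1}\preceq B_j\preceq\tfrac32M_j^{-1}.
\end{equation}
This is vacuous for $j=J$. If it holds for $j+1$, then $\frac12S_j^{-1}\preceq B_{j+1}\preceq3S_j^{-1}$ by \eqref{eqn:release}. Comparing \eqref{eqn:block} with \eqref{eqn:Bhat}, and using \eqref{eqn:Mhat}, we find
\[
 \tfrac1{2R_j}M_j^{-1}\preceq\tfrac12\widehat M_j^{-1}\preceq\widehat B_j\preceq3\widehat M_j^{-1}\preceq3M_j^{-1}.
\]
Thus $|\phi_j|\le1/2$ on the spectrum of $\widehat B_jM_j$, and \eqref{eqn:ind} follows. By \eqref{eqn:M0}, the spectrum of $BA$ lies in $[1/6,3/2]$.

The cost of the construction is bounded by Lemmas~\ref{lem:number} and~\ref{lem:size}. In one application of $B$, the number of Chebyshev steps taken on level $j$ is
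\[
 \nu_0\cdots\nu_j\le C^{j+1}(R_0\cdots R_j)^{1/2}\le C^{j+1}t_j^{(1+\eta)/2}.
\]
Each step costs $O(N_j)$, apart from its call to the next level. The total is at most a constant times
\[
 W\sum_{j\ge0}C^{j}\,t_j^{(1+\eta)/2-q}.
\]
The exponent is negative and $t_j$ grows doubly exponentially, so the series converges.
\end{proof}

Taking $p=s/2$ and using \eqref{eqn:mu}, we have $W\lesssim W_s$. This proves our main result.

\begin{theorem}\label{thm:main}
Let $\cT_h$ be any mesh of convex cells as in Section~\ref{sec:vem}, with $k\ge1$ if $d=2$ and $k=1$ if $d=3$. Let $\kappa$ be any positive cellwise constant coefficient, and let $1<s\le2$. A deterministic algorithm constructs a symmetric positive definite preconditioner $B$ for the VEM matrix $A$ such that
\[
 \cK(BA)\le9 .
\]
The construction, and each application of $B$, take at most $C\sum_Kn_K^4\gamma_K^s$ exact arithmetic operations, where $C$ depends only on $k$ and $s$.
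\end{theorem}

\begin{corollary}\label{cor:pcg}
If in addition $N^{-1}\sum_Kn_K^4\gamma_K^s\le\Lambda$, then the preconditioned conjugate gradient method reduces the error in the energy norm by a factor $\tau\le1/2$ in $O(\Lambda N\log(1/\tau))$ operations, setup included.
\end{corollary}

\begin{remark}\rm
Theorem~\ref{thm:abstract} also covers other stabilizations and tensor coefficients. If the local form is equivalent to \eqref{eqn:ah} with a ratio $\xi_K$ between the upper and lower constants, then $\mu_K$ is multiplied by $\xi_K$. These ratios too need only be bounded on average.
\end{remark}

\section{Random Meshes}\label{sec:random}
We consider two standard models, for $\ell\ge2$. The \emph{Poisson--Voronoi mesh} is the Voronoi partition of $\Omega=(0,\ell)^d$ whose nuclei form a Poisson process of unit intensity in $\Omega$. The \emph{Poisson--Delaunay mesh} consists of those Delaunay simplices of a unit Poisson process in $\R^d$ that meet $(0,\ell)^d$, and $\Omega$ is the interior of their union. In both cases $\E N\simeq\ell^d$.

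\subsection{Linear complexity}
\begin{theorem}\label{thm:random}
Let $k\ge1$ if $d=2$ and $k=1$ if $d=3$. For both models there is $s>1$ such that $\E W_s\lesssim\ell^d$. With this $s$, the preconditioner of Theorem~\ref{thm:main} has $\cK(BA)\le9$ on every realization, and its expected setup and application costs are $O(\E N)$. The coefficient may depend on the mesh in any way.
\end{theorem}

\begin{proof}
For the Voronoi mesh we take $s=3/2$. By the Mecke formula \cite{SchW}, it suffices to bound $\E\,n_K^4\gamma_K^{3/2}$ for the cell $K$ of an added nucleus $x$, uniformly in $x\in\Omega$.

Let $D=\max_{y\in K}|y-x|$. If $D>t$, then some $y\in\overline\Omega$ with $|y-x|=t$ has no nucleus at distance less than $t$. So one of $O(1)$ fixed balls of radius $t/2$, centered at the points of a net of $\{y\in\overline\Omega:|y-x|\le t\}$, contains no nucleus. Hence $\Pr(D>t)\le Ce^{-ct^d}$. The neighbors of $K$ have their nuclei within $2D$ of $x$, and by Euler's formula $n_K$ is at most a constant times one plus their number. It follows that all moments of $h_K$ and $n_K$ are bounded.

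If $t\le1$ and no other nucleus is within distance $t$ of $x$, then $K$ contains a ball of radius $ct$. Thus $\Pr(\rho_K<t)\lesssim t^d$, and $\E\rho_K^{-7/4}\lesssim1$. H\"older's inequality completes this case.

For the Delaunay mesh, $n_K$ is constant. Describe a simplex by its circumcenter $y$, its circumradius $r$ and unit vectors $u=(u_0,\dots,u_d)$ pointing to its vertices. Let $\Delta(u)$ be the volume of the convex hull of these vectors. The Delaunay simplices have intensity measure
\[
 c_d\,e^{-\omega_dr^d}r^{d^2-1}\Delta(u)\,dy\,dr\,du,
\]
where $\omega_d$ is the volume of the unit ball \cite[Section 10.2]{SchW}. We have $\gamma_K\lesssim1/\Delta(u)$, and the simplex can meet the cube only for $y$ in a set of volume $(\ell+2r)^d$. Therefore $\E W_s\lesssim\ell^d\int\Delta(u)^{1-s}du$. The signed volume is a nonzero real analytic function on a compact connected manifold, so the integral is finite for $s$ close enough to $1$.
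\end{proof}

\subsection{Lower bounds for two-level preconditioners}
Now let $d=2$ and $k=1$. Triangulate each cell in any way without adding vertices, and let $A_c$ be the $\P_1$ stiffness matrix for \eqref{eqn:model} on this triangulation. Let $\cR$ be a fixed number $\nu$ of symmetric Gauss--Seidel sweeps for $A$. The transfer matrix in \cite{Zhu} is the identity, and the three preconditioners are
\begin{gather*}
 B_{\rm fict}=A_c^{-1},\qquad B_{\rm add}=\cR+A_c^{-1},\\
 I-B_{\rm mul}A=(I-\cR A)(I-A_c^{-1}A)(I-\cR A).
\end{gather*}

\begin{theorem}\label{thm:lower}
Fix $\theta>0$. On the planar Poisson--Voronoi mesh with $k=1$, each of the following holds with probability tending to one as $\ell\to\infty$.
\begin{enumerate}[\rm(a)]
\item If $\kappa=1$, then $\cK(BA)\ge N^{1/5-\theta}$ for $B=B_{\rm fict},B_{\rm add},B_{\rm mul}$, and for $B=G^{-1}$ with any positive definite graph $G$ on the vertices and the ground.
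\item If the $\kappa_K$ are independent and equal to $1$ or $\bar\kappa\ge1$ with probability $1/2$ each, then $\cK(BA)\gtrsim\min\{\bar\kappa,N^{1-\theta}\}$ for $B=B_{\rm fict},B_{\rm add}$. Here $\bar\kappa$ may depend on $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Algebraic preliminaries.} Write $A=D+L+L^t$ with $D$ diagonal and $L$ strictly lower triangular. From $((D+L^t)v,v)\ge\frac12(Dv,v)$ and the Cauchy--Schwarz inequality we get $(D+L)D^{-1}(D+L^t)\succeq D/4$. Hence $\cR\preceq4\nu D^{-1}$. The error propagator of a sweep is a product of $A$-orthogonal projections with nontrivial kernels, so $\cR\preceq A^{-1}$ and $\lambda_{\max}(\cR A)=1$. In particular $\lambda_{\max}(B_{\rm add}A)\ge1$. We also use the standard identity
\[
 (B_{\rm add}^{-1}v,v)=\min_{v=v_0+w}\big[(\cR^{-1}v_0,v_0)+(A_cw,w)\big].
\]
Suppose that $xy$ is an edge of length $O(\epsilon)$ of a cell whose other vertices are at distance $\gtrsim1$ from the line through $x$ and $y$. In both parts of the theorem $\kappa\ge1$, so the triangle on this edge gives $(A_cw,w)\gtrsim\epsilon^{-1}(w_x-w_y)^2$. Consequently
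\begin{equation}\label{eqn:key}
 (B_{\rm fict}^{-1}v,v)\ge(B_{\rm add}^{-1}v,v)\gtrsim\min\{A_{xx},A_{yy},\epsilon^{-1}\}\,(v_x-v_y)^2 .
\end{equation}

\emph{Local patterns.} The domain contains $\simeq\ell^2$ disjoint squares of side $21$, and the nuclei in different squares are independent. Also $N\simeq\ell^2$ with probability tending to one. Put the origin at the center of a square, and fix a small constant $\tau>0$. With probability bounded below, the square contains exactly one nucleus within $\tau$ of each point of $\mathbb Z^2$ in it, and no others. We call this the basic pattern. The cells near the origin are then determined by the nuclei in the square.

The same construction works for the triangular lattice. So, with probability tending to one, some vertex $x$ belongs to three nearly regular hexagons. There $A_{xx}\simeq(A_c)_{xx}$, and hence $\lambda_{\max}(B_{\rm fict}A)\gtrsim1$.

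\emph{A thin cell.} In the basic pattern, replace the central nucleus by three nuclei
\[
 p_0,\qquad p_0+t\omega,\qquad p_0-t'\omega'.
\]
Here $|p_0|\le\tau$ and $t,t'\in[\epsilon,2\epsilon]$, and the unit vectors satisfy $|\omega-(0,1)|\le\tau$ and $|\omega'-\omega|\le\tau\epsilon$. This pattern has probability $\simeq\epsilon^2\cdot\epsilon^3$. If $\epsilon^5=\ell^{-2}\log\ell$, it occurs in some square with probability tending to one.

The cell $K$ of $p_0$ is bounded by two nearly horizontal bisectors at distance $\simeq\epsilon$, and by two nearly vertical bisectors at distance $\simeq1$. Number its vertices $x_1,\dots,x_4$ counterclockwise from the upper left. Then
\[
 |x_1-x_2|\simeq|x_3-x_4|\simeq|K|\simeq\epsilon .
\]
The four cells that touch $K$ have bounded $n_K$ and $\gamma_K$. Integrating over $\partial K$ gives
\begin{equation}\label{eqn:quad}
 |\nabla\PK v|=\frac1{2|K|}\big|(v_1-v_3)(x_2-x_4)+(v_2-v_4)(x_3-x_1)\big| .
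\end{equation}
In particular, the diagonal entries of $A$ at $x_1$ and $x_2$ are $\gtrsim\epsilon^{-1}$.

Let $v$ have the values $(1,0,3,2)$ at $x_1,\dots,x_4$ and vanish elsewhere. The vector in \eqref{eqn:quad} equals $-2(x_2-x_1+x_3-x_4)=O(\epsilon)$, so $|\nabla\PK v|\lesssim1$. Applying Lemma~\ref{lem:element} to the neighbors, we obtain $(Av,v)\lesssim1$. By \eqref{eqn:key} for the edge $x_1x_2$, we have $\lambda_{\min}(BA)\lesssim\epsilon$ for $B_{\rm fict}$ and $B_{\rm add}$. This proves (a) for these two.

The truncation $\bar v=\min\{v,1\}$ has the values $(1,0,1,1)$, and \eqref{eqn:quad} gives $(A\bar v,\bar v)\gtrsim\epsilon^{-1}$. Every graph satisfies $(G\bar v,\bar v)\le(Gv,v)$. Hence
\[
 \cK(G^{-1}A)\ge\frac{(A\bar v,\bar v)}{(G\bar v,\bar v)}\cdot\frac{(Gv,v)}{(Av,v)}\gtrsim\epsilon^{-1}.
\]

\emph{The multiplicative preconditioner.} We have
\[
 B_{\rm mul}=2\cR-\cR A\cR+(I-\cR A)A_c^{-1}(I-A\cR).
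\]
If $A\preceq\Lambda A_c$, then $\cR AA_c^{-1}A\cR\preceq\Lambda\cR A\cR\preceq\Lambda\cR$, and therefore
\[
 \cR\preceq B_{\rm mul}\preceq(2+2\Lambda)B_{\rm add}.
\]
So $\cK(B_{\rm mul}A)\gtrsim\epsilon^{-1}/(1+\Lambda)$, and it suffices to show that $\Lambda\lesssim\log^4\ell$ is admissible.

Let $\varrho=C(\log\ell)^{1/2}$ with $C$ large. With probability tending to one, every point of $\Omega$ is within $\varrho$ of a nucleus, and every disc of radius $10\varrho$ contains $O(\log\ell)$ nuclei. Then each cell $K$ lies in the disc $D_K$ of radius $\varrho$ about its nucleus, and $n_K\lesssim\log\ell$. Each $D_K$ meets $O(\log^2\ell)$ triangles, and each point lies in $O(\log\ell)$ of the discs.

Let $w$ be a $\P_1$ function, extended by zero, and let $\bar w$ be its mean on $D_K$. We use the potential estimate \cite[Lemma 7.16]{GT} and the inequality $\int_E|x-y|^{-1}dy\lesssim|E|^{1/2}$. For $x\in K$ they give
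\[
 |w(x)-\bar w|\lesssim\int_{D_K}\frac{|\nabla w(y)|}{|x-y|}\,dy
 \lesssim\sum_{T}\big|\nabla w|_T\big|\,|T\cap D_K|^{1/2}\lesssim\log\ell\;\|\nabla w\|_{0,D_K},
\]
where $T$ runs over the triangles. Since $\nabla\PK w$ is the mean of $\nabla w$ on $K$, the last assertion of Lemma~\ref{lem:element} yields
\[
 (A_Kw,w)\lesssim|w|_{1,K}^2+n_K(\osc_Kw)^2\lesssim\log^3\ell\;\|\nabla w\|_{0,D_K}^2 .
\]
Summation over $K$ completes the proof of (a).

\emph{A short edge between two large coefficients.} In the basic pattern, let $p_1,p_2,p_3,p_4$ be the nuclei near $(0,0)$, $(1,1)$, $(1,0)$, $(0,1)$, with cells $K_1,\dots,K_4$. Require the first three to be within $\tau/100$ of their lattice points. Require $p_4$ to lie outside their circumcircle, at distance at most $\epsilon$ from it. Finally, require $\kappa=\bar\kappa$ on $K_3$ and $K_4$, and $\kappa=1$ on the other cells with nucleus in the square. This event has probability $\gtrsim\epsilon$. For $\epsilon=\ell^{-2}\log\ell$ it occurs in some square with probability tending to one.

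The circumcenters $x$ of $p_1p_2p_3$ and $y$ of $p_1p_2p_4$ are the ends of an edge of $K_1$ of length $O(\epsilon)$. This edge is nearly parallel to $(1,-1)$, so the other vertices of $K_1$ are at distance $\gtrsim1$ from its line. The cells $K_3\ni x$ and $K_4\ni y$ are disjoint, and all nearby cells have bounded $n_K$ and $\gamma_K$. Lemma~\ref{lem:element} gives $A_{xx},A_{yy}\gtrsim\bar\kappa$.

Let $v=1$ at the vertices of $K_4$ and $v=0$ elsewhere. It is constant on $K_3$ and on $K_4$, so $(Av,v)\lesssim1$. Now \eqref{eqn:key} proves (b).
\end{proof}

\begin{remark}\rm
The Voronoi experiments in \cite{Zhu} have at most $10^5$ cells, for which $N^{1/5}\le10$. They could not be expected to reveal the growth in part (a).
\end{remark}

\section{Conclusion}\label{sec:con}
For the standard VEM on convex cells, of any fixed order in 2D and of lowest order in 3D, the linear system can be solved in linear time for arbitrary coefficient jumps whenever $n_K^4\gamma_K^s$ has a bounded average for some $s>1$. Poisson--Voronoi and Poisson--Delaunay meshes satisfy this condition in expectation. On planar Poisson--Voronoi meshes, neither the two-level $\P_1$ preconditioners of \cite{Zhu} nor a single graph Laplacian gives a bounded condition number.

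These are complexity results in exact arithmetic. The constants in the cost are large and grow as $s\to1$, and the method has not been implemented. We have not addressed the discretization error on such meshes, and we do not claim that the condition $s>1$ is necessary. Higher order in 3D, nonconvex cells, and a practical version of the hierarchy remain to be studied.

\end{document}
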